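# Minimax-Optimal Feature Compression for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features are cheaper to train on after they are compressed by a Gaussian sketch. The sketch stands in for a truncated SVD, and existing analyses pay for this with oversampling, power iterations or a larger constant. In this paper, we show that in the worst case over datasets there is nothing to pay. On $n$ points, the sketch reaches spectral error below $\varepsilon n$ with at most $1/\varepsilon$ features on average. With $l$ complex features, its expected error is at most $n/(l+1)$. Both bounds equal the worst case of the exact SVD. The first follows from a sharp form of Gordon's escape theorem: the expected number of random hyperplanes whose intersection misses a symmetric subset of the sphere is at most the statistical dimension of that subset.

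## 1 Introduction

Random Kitchen Sinks (RKS) [Rahimi and Recht, 2007] approximate the matrix $\mathbf K\in\mathbb R^{n\times n}$ of a shift-invariant kernel by $\mathbf F\mathbf F^*$, where $\mathbf F$ holds $d$ Fourier features. Training time grows quadratically in $d$. The algorithm TEFM-G of [Chen *et al.*, 2015] therefore uses a Gaussian sketch to compress $\mathbf F$ to a matrix $\mathbf G$ with $l$ columns. The error is stated there as $O(n/l)$ for $d=\Omega(l^2)$. The proof carries a factor that depends on $d$, the oversampling and the number $q$ of power iterations, and treats it as a constant.

This guarantee is measured against the trace $n$, which all such kernel matrices share, so it has an exact benchmark. In the worst case, the truncated SVD has error $n/(l+1)$ and needs $\lfloor1/\varepsilon\rfloor$ features for error below $\varepsilon n$. We ask *how many more features the sketch needs*. On a given matrix it can be far worse than the SVD, yet the two worst cases turn out to agree. Our contributions are as follows:

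- First, for every dataset and every $q\ge0$, TEFM-G needs at most $1/\varepsilon$ features on average. We also bound its failure probability, with the optimal constant in the exponent (Theorem 2).
- Second, we derive this from an escape theorem for arbitrary compact subsets of the sphere. Its mean bounds are equalities for subspaces and convex cones (Theorem 1).
- Third, with complex features and a complex sketch, the expected error is at most $n/(l+1)$ for every $l$. The sketch is exactly minimax in every Ky Fan norm as well (Theorem 3).

Section 2 reviews earlier work, Section 3 contains the results and proofs, Section 4 shows that they are sharp, and Section 5 concludes.

**Notation.** Bold letters denote vectors and matrices, $\mathbf A^*$ is the adjoint, and $\|\mathbf A\|$ is the spectral norm. The Ky Fan norm $\|\mathbf A\|_{(k)}$ is the sum of the $k$ largest singular values. The *compression* of a Hermitian operator to a subspace is the operator on that subspace with the same quadratic form. We write $\mathbb E[Z;\mathcal A]$ for $\mathbb E[Z1_{\mathcal A}]$.

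## 2 Related Work

We first review error bounds for the sketch, and then the geometry behind them.

### 2.1 Gaussian Sketches

The compression step of TEFM-G is the randomized range finder. The spectral bounds of [Halko *et al.*, 2011; Tropp and Webber, 2023] give the order $n/l$ with a constant larger than one. So does the work of [Hinrichs *et al.*, 2021] on random sections of ellipsoids, which is the case $q=0$. [Witten and Candès, 2015] identify the worst case relative to a single singular value.

Recent sharp results concern the Frobenius error of $\mathbf F$, that is, the trace-norm error of $\mathbf F\mathbf F^*$. [Akhtiamov *et al.*, 2025] compute its asymptotics. [Epperly and Webber, 2026] find its exact worst case and show that Gaussian sketches are minimax *among sketches*. We treat the spectral norm and compare with *all* approximations of the same rank.

### 2.2 Random Subspaces

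Let $T$ be a subset of the unit sphere and $\mathbf h$ a standard Gaussian vector. The statistical dimension of $T$ is $\delta=\mathbb E(\sup_{\mathbf x\in T}\langle\mathbf h,\mathbf x\rangle)_+^2$ [Oymak and Tropp, 2018]. By the theorem of [Gordon, 1988], in the form given by [Chandrasekaran *et al.*, 2012], a random subspace of codimension $l$ meets $T$ with probability at most $\exp(-(\mathbb E\chi_l-\sqrt\delta)_+^2/2)$. The mean codimension of escape is therefore at most $\delta+O(\sqrt\delta)$. Combined with Lemma 1 below, this already gives $1/\varepsilon+O(\varepsilon^{-1/2})$ features. We remove the second term and double the exponent.

For convex cones, the Crofton and Steiner formulas give exact answers [Amelunxen *et al.*, 2014; McCoy and Tropp, 2014]. The sets that arise from TEFM-G are not convex. Theorem 1 shows that the chi-square form of the Steiner formula survives without convexity, as a stochastic inequality. To our knowledge this is new.

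## 3 Minimax-Optimal Feature Compression

In this section, we reduce the algorithm to a question about random subspaces. We analyze it at a fixed accuracy and at a fixed number of features, and then turn to learning and computation.

### 3.1 Method and Reduction

Normalize the kernel so that $\mathbf K_{ii}=1$, and draw frequencies $\mathbf z_s$ independently from its spectral measure. In the *real* version, row $i$ of $\mathbf F$ consists of the $d/2$ pairs $\sqrt{2/d}\,(\cos\mathbf z_s^*\mathbf x_i,\sin\mathbf z_s^*\mathbf x_i)$. In the *complex* version, $\mathbf F_{is}=e^{\mathrm i\mathbf z_s^*\mathbf x_i}/\sqrt d$. In both, bounding the variance of each entry of $\mathbf F\mathbf F^*$ gives

$$\operatorname{Tr}(\mathbf F\mathbf F^*)=n,\qquad \mathbb E\,\mathbf F\mathbf F^*=\mathbf K,\qquad \mathbb E\|\mathbf K-\mathbf F\mathbf F^*\|\le n\sqrt{2/d}. \tag{1}$$

**Algorithm 1: TEFM-G** [Chen *et al.*, 2015]

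1. Draw an $n\times l$ matrix $\mathbf\Theta$ with independent standard Gaussian columns $\boldsymbol\theta_j$, real or complex according to the version.
2. Compute an orthonormal basis $\mathbf Q$ of the range of $(\mathbf F^*\mathbf F)^q\mathbf F^*\mathbf\Theta$.
3. Return $\mathbf G_l=\mathbf F\mathbf Q$.

We use one sequence $\boldsymbol\theta_1,\boldsymbol\theta_2,\dots$ for all $l$, and define

$$\mathbf E_l=\mathbf F\mathbf F^*-\mathbf G_l\mathbf G_l^*,\qquad \tau(t)=\min\{l\ge0:\|\mathbf E_l\|<t\}.$$

Until Section 3.4, $\mathbf F$ is any fixed matrix with $\operatorname{Tr}(\mathbf F\mathbf F^*)=n$. Write its thin SVD as $\mathbf U\mathbf\Lambda^{1/2}\mathbf V^*$, where $\mathbf\Lambda$ has diagonal $\lambda_1\ge\dots\ge\lambda_r>0$. The vectors $\mathbf g_j=\mathbf U^*\boldsymbol\theta_j$ are independent standard Gaussians in dimension $r$. Let $H_l=\{\mathbf g_1,\dots,\mathbf g_l\}^\perp$, and let $\mathbf B_l$ be the compression of $\mathbf\Lambda^{-1}$ to $H_l$.

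**Lemma 1.** *The matrix $\mathbf E_l$ is positive semidefinite of rank $\dim H_l$. For $i\le\dim H_l$, its $i$-th largest eigenvalue is at most that of $\mathbf B_l^{-1}$, with equality if $q=0$.*

*Proof.* We have $\mathbf E_l=\mathbf U\mathbf\Lambda^{1/2}\mathbf\Pi\mathbf\Lambda^{1/2}\mathbf U^*$, where $\mathbf\Pi$ is the orthogonal projector onto $\mathbf\Lambda^{-q-1/2}H_l$. Its nonzero eigenvalues are those of the compression of $\mathbf\Lambda$ to that subspace. For nonzero $\mathbf x\in H_l$, the Rayleigh quotient of $\mathbf\Lambda$ at $\mathbf\Lambda^{-q-1/2}\mathbf x$ is

$$\frac{\mathbf x^*\mathbf\Lambda^{-2q}\mathbf x}{\mathbf x^*\mathbf\Lambda^{-2q-1}\mathbf x}\le\frac{\mathbf x^*\mathbf x}{\mathbf x^*\mathbf\Lambda^{-1}\mathbf x},$$

by Chebyshev's sum inequality. The Courant–Fischer theorem finishes the proof. □

### 3.2 Kernel Approximation Analysis at a Fixed Accuracy

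We begin with two known tools.

**Proposition 1** (Herbst's argument; see [Aida *et al.*, 1994]). *If $w\ge0$ is a 1-Lipschitz function of a real standard Gaussian vector and $0<s<1$, then*

$$\mathbb Ee^{sw^2/2}\le\exp\Big(\frac{s\,\mathbb Ew^2}{2(1-s)}\Big).$$

Indeed, for $\psi(s)=\ln\mathbb Ee^{sw^2/2}$, the Gaussian logarithmic Sobolev inequality gives $s\psi'-\psi\le s^2\psi'$. Thus $(1-s)\psi/s$ is nonincreasing, and its limit at $0$ is $\mathbb Ew^2/2$.

**Proposition 2** (Schur complement). *Let $\mathbf A$ be positive definite, $\mathbf X=\mathbf A^{-1}$ and $\mathbf g\ne\mathbf 0$. The inverse of the compression of $\mathbf A$ to $\mathbf g^\perp$, extended by zero, is*

$$\mathbf X'=\mathbf X-\frac{\mathbf X\mathbf g\mathbf g^*\mathbf X}{\mathbf g^*\mathbf X\mathbf g}.$$

Indeed, $\mathbf X'$ is Hermitian, $\mathbf X'\mathbf g=\mathbf 0$, and $\mathbf A\mathbf X'\mathbf x-\mathbf x$ is always a multiple of $\mathbf g$.

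The rest of this subsection is over the reals. The key step is that one random hyperplane removes exactly one chi-square degree of freedom from a squared Gaussian supremum.

**Lemma 2.** *Let $T$ be a compact subset of the unit sphere of $\mathbb R^r$ and $C=\operatorname{conv}(T\cup\{\mathbf 0\})$. Let $\mathbf h,\mathbf g\in\mathbb R^r$ and $\gamma\in\mathbb R$ be independent standard Gaussians, and put*

$$w=\max_{\mathbf x\in C}\langle\mathbf h,\mathbf x\rangle,\qquad \rho=\max_{\mathbf x\in C\cap\mathbf g^\perp}\langle\mathbf h,\mathbf x\rangle .$$

*Then $\mathbb E[\phi(\rho^2+\gamma^2);w>0]=\mathbb E[\phi(w^2);w>0]$ for every bounded Borel function $\phi$.*

*Proof.* Consider the planar convex set $P=\{(\langle\mathbf h,\mathbf x\rangle,\langle\mathbf g,\mathbf x\rangle):\mathbf x\in C\}$, which contains the origin. Let $\mathbf e_\theta=(\cos\theta,\sin\theta)$ and $\mathbf e_\theta^\perp=(-\sin\theta,\cos\theta)$, and put

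$$\mathbf h_\theta=\mathbf h\cos\theta+\mathbf g\sin\theta,\qquad \mathbf g_\theta=-\mathbf h\sin\theta+\mathbf g\cos\theta .$$

The support function $w(\theta)$ and the radial function $\rho(\theta)$ of $P$ in direction $\mathbf e_\theta$ are the variables $w$ and $\rho$ computed from $(\mathbf h_\theta,\mathbf g_\theta)$. This pair has the same law as $(\mathbf h,\mathbf g)$.

For $s>0$, we integrate $se^{-s\|\mathbf z\|^2/2}$ over $\mathbb R^2\setminus P$ in two ways, to obtain

$$\int_0^{2\pi}e^{-s\rho(\theta)^2/2}\,d\theta=\int_0^{2\pi}e^{-sw(\theta)^2/2}\int_{\mathbb R}s\,(a-w'(\theta))_+\,e^{-sa^2/2}\,da\,d\theta. \tag{2}$$

The left side comes from polar coordinates.

For the right side, suppose first that $P$ is a polygon. Extending each edge to a ray in the counterclockwise direction cuts the exterior into one sector per vertex $\mathbf v$. That sector consists of the points $\mathbf v+b\,\mathbf e_\theta^\perp$, where $b>0$ and $\mathbf e_\theta$ is an outer normal at $\mathbf v$. Its area element is $b\,db\,d\theta$. Since $\mathbf v=w(\theta)\mathbf e_\theta+w'(\theta)\mathbf e_\theta^\perp$, the substitution $a=w'(\theta)+b$ gives the right side.

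A general $P$ is a Hausdorff limit of convex polygons. Their indicators converge almost everywhere and their support functions converge uniformly. By convexity, the derivatives of the support functions converge boundedly almost everywhere. Dominated convergence proves Eq. (2).

Now fix $\theta$. Almost surely the support function of $C$ is differentiable at $\mathbf h_\theta$, and its gradient is the unique maximizer $\mathbf x_\theta\in T\cup\{\mathbf 0\}$. Hence $w'(\theta)=\langle\mathbf g_\theta,\mathbf x_\theta\rangle$.

If $w(\theta)=0$, then $\mathbf x_\theta=\mathbf 0$ and the inner integral in Eq. (2) equals $1$. Otherwise $\mathbf x_\theta$ is a unit vector, so $w'(\theta)$ is standard normal given $\mathbf h_\theta$. With independent standard normals $\gamma_1,\gamma_2$, the conditional mean of the inner integral is then

$$\sqrt{2\pi s}\;\mathbb E(\gamma_1/\sqrt s-\gamma_2)_+=\sqrt{1+s}.$$

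Take expectations in Eq. (2). Since $\rho=0$ whenever $w=0$, the term $\mathbb P\{w=0\}$ cancels, leaving

$$\mathbb E[e^{-s\rho^2/2};w>0]=\sqrt{1+s}\;\mathbb E[e^{-sw^2/2};w>0].$$

As $\mathbb Ee^{-s\gamma^2/2}=(1+s)^{-1/2}$, the claim follows from the uniqueness of Laplace transforms. □

**Theorem 1.** *Let $T$ be a compact subset of the unit sphere of $\mathbb R^r$. Let $\mathbf h,\mathbf g_1,\mathbf g_2,\ldots\in\mathbb R^r$ and $\gamma_1,\gamma_2,\ldots\in\mathbb R$ be independent standard Gaussians. Put*

$$T_j=T\cap\{\mathbf g_1,\dots,\mathbf g_j\}^\perp,\qquad w_j=\max_{\mathbf x\in T_j\cup\{\mathbf 0\}}\langle\mathbf h,\mathbf x\rangle,\qquad\delta=\mathbb Ew_0^2,$$

*and let $\sigma=\min\{j:T_j=\emptyset\}$ and $\nu=\min\{j:w_j=0\}$. Then:*

*(a) $\gamma_1^2+\dots+\gamma_\nu^2$ is stochastically dominated by $w_0^2$.*

*(b) $\mathbb E\sigma\le\delta+\frac12$.*

*(c) If $T=-T$, then $\mathbb E\sigma\le\delta$, and $\mathbb P\{\sigma\ge m\}\le e^{-(\sqrt m-\sqrt\delta)^2}$ for all $m\ge\delta$.*

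*Proof.* (a) Let $Z_j=w_j^2+\sum_{i\le\min(j,\nu)}\gamma_i^2$, and let $\phi$ be bounded and nondecreasing. On $\{w_j=0\}$ we have $Z_{j+1}=Z_j$. On $\{w_j>0\}=\{\nu>j\}$ we have

$$Z_j=w_j^2+c,\qquad Z_{j+1}=w_{j+1}^2+\gamma_{j+1}^2+c,\qquad c=\sum_{i\le j}\gamma_i^2 .$$

Condition on $(\mathbf g_i,\gamma_i)_{i\le j}$ and apply Lemma 2 to $T_j$ with $\mathbf g=\mathbf g_{j+1}$. Since $w_{j+1}\le\rho$, this gives $\mathbb E\phi(Z_{j+1})\le\mathbb E\phi(Z_j)$. Almost surely $\nu\le\sigma\le r$, so $Z_r=\sum_{i\le\nu}\gamma_i^2$, while $Z_0=w_0^2$. This proves (a). Because $\nu$ is independent of the $\gamma_i$, it also gives $\mathbb E\nu\le\delta$.

(b) The difference $\sigma-\nu$ counts the indices $j$ with $T_j\ne\emptyset$ and $w_j=0$. Fix a nonempty $T_j$. The maximizer defining $w_j$ is almost surely unique, so up to a null set, $w_j=0$ means that $\langle\mathbf h,\cdot\rangle<0$ on $T_j$. The events that $\langle\mathbf g_{j+1},\cdot\rangle$ is negative on $T_j$, and that it is positive on $T_j$, each have this same probability. They are disjoint, and each forces $\sigma=j+1$. Hence

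$$\mathbb E(\sigma-\nu)\le\tfrac12\sum_{j\ge0}\mathbb P\{\sigma=j+1\}\le\tfrac12 .$$

(c) If $T_j$ is symmetric and nonempty, then $w_j>0$ almost surely. Thus $\sigma=\nu$ and $\mathbb E\sigma\le\delta$. For the tail we may assume $m>\delta>0$. By (a) and Proposition 1,

$$\mathbb E(1-s)^{-\sigma/2}\le\mathbb Ee^{sw_0^2/2}\le\exp\Big(\frac{s\delta}{2(1-s)}\Big).$$

Take $s=1-\delta/m$ and write $y=\sqrt{m/\delta}$. Markov's inequality gives

$$\mathbb P\{\sigma\ge m\}\le\exp\big(-\delta\,[\,y^2\ln y-(y^2-1)/2\,]\big).$$

The bracket vanishes at $y=1$ and has derivative $2y\ln y\ge2(y-1)$, so it is at least $(y-1)^2$. □

**Remark.** The mean bound in (c) is an equality when $T$ is the unit sphere of a subspace. Part (b) is an equality when $T$ is the set of unit vectors of any other closed convex cone. Indeed, if $v_k$ are the intrinsic volumes of the cone, then $\mathbb P\{\sigma>l\}=2(v_{l+1}+v_{l+3}+\cdots)$ and $\delta=\sum_kkv_k$ [Amelunxen *et al.*, 2014]. Summing over $l$ gives $\mathbb E\sigma=\delta+\sum_{k\text{ odd}}v_k=\delta+\frac12$. So among sets of a given statistical dimension, convex ones take the longest to escape on average.

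The use of Gaussian projections such as $P$ goes back to [Tsirelson, 1985]. The first-moment case of Lemma 2 amounts to the classical formula $\int\rho^2=\int(w^2-w'^2)$ for twice the area of $P$.

We now return to the feature map.

**Theorem 2.** *Run the real version of Algorithm 1 with any $q\ge0$. For $t>0$, let*

$$N(t)=\inf_{0<b\le1}\ \sum_{i=1}^r\frac{\lambda_i}{(1-b)\lambda_i+bt}.$$

*Then $\mathbb E\tau(t)\le N(t)$, and $\mathbb P\{\|\mathbf E_l\|\ge t\}\le e^{-(\sqrt{l+1}-\sqrt{N(t)})^2}$ whenever $l+1\ge N(t)$. In particular,*

$$\mathbb E\,\tau(\varepsilon n)\le 1/\varepsilon\qquad\text{for every }\varepsilon>0. \tag{3}$$

*Moreover, let $k\ge0$ be an integer and $0<\eta<1$, with $\sqrt{l+1}>\sqrt k+\sqrt{\ln(1/\eta)}$. With probability at least $1-\eta$,*

$$\|\mathbf E_l\|\le\frac{\sum_{i>k}\lambda_i}{\big(\sqrt{l+1}-\sqrt k-\sqrt{\ln(1/\eta)}\big)^2}. \tag{4}$$

*Proof.* Let $T$ be the symmetric set of unit vectors with $\mathbf x^*\mathbf\Lambda^{-1}\mathbf x\le1/t$. By Lemma 1, $\|\mathbf E_l\|\ge t$ implies that $H_l$ meets $T$, that is, $\sigma\ge l+1$. Hence $\tau(t)\le\sigma$.

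Put $\mathbf A=(1-b)\mathbf I+bt\mathbf\Lambda^{-1}$. Every $\mathbf x\in T$ has $\mathbf x^*\mathbf A\mathbf x\le1$, so $\langle\mathbf h,\mathbf x\rangle^2\le\mathbf h^*\mathbf A^{-1}\mathbf h$ by Cauchy–Schwarz. Thus $\delta\le\inf_b\operatorname{Tr}\mathbf A^{-1}=N(t)$, and Theorem 1(c) gives the first two claims.

The choice $b=1$ gives $N(t)\le n/t$, which proves Eq. (3).

For Eq. (4), put $R=\sum_{i>k}\lambda_i$. If $R=0$, then $r\le k\le l$ and $\mathbf E_l=\mathbf 0$ almost surely. Otherwise,

$$N(t)\le\inf_{0<b<1}\Big(\frac k{1-b}+\frac R{bt}\Big)=\big(\sqrt k+\sqrt{R/t}\big)^2,$$

and we take $t$ to be the right side of Eq. (4). □

### 3.3 Kernel Approximation Analysis at a Fixed Number of Features

In this part, we treat the complex version. The proof follows the barrier method of [Batson *et al.*, 2012] and its randomized form in [Srivastava and Vershynin, 2013]. Those arguments keep the potential from increasing. We instead choose each shift before seeing the next vector, and control the potential only in the mean.

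**Lemma 3.** *Let $\mathbf M$ be positive definite on a complex space of dimension at least two, and let $S=\operatorname{Tr}\mathbf M$. Then $\mathbf X=(\mathbf M^{-1}-S^{-1}\mathbf I)^{-1}$ is positive definite, and for a standard complex Gaussian vector $\mathbf g$,*

$$\operatorname{Tr}\mathbf X-\mathbb E\,\frac{\mathbf g^*\mathbf X^2\mathbf g}{\mathbf g^*\mathbf X\mathbf g}\le S .$$

*Proof.* Positivity follows from $\|\mathbf M\|<S$. By scaling, assume $S=1$. Let $x_i$ be the eigenvalues of $\mathbf X$, and define

$$f(s)=\sum_i\frac{x_i}{1+sx_i},\qquad \varphi(s)=\prod_i\frac1{1+sx_i},\qquad u(s)=\frac1s\Big(\frac1{f(s)}-\frac1{f(0)}\Big).$$

Then $f(0)=\operatorname{Tr}\mathbf X$, $f(1)=\operatorname{Tr}\mathbf M=1$ and $\varphi'=-f\varphi$. Let $\xi>0$ be a random variable with $\mathbb P\{\xi>s\}=\varphi(s)$, so that its density is $f\varphi$.

In an eigenbasis of $\mathbf X$, the $|g_i|^2$ are independent exponentials of mean one. Writing $1/a=\int_0^\infty e^{-sa}ds$ therefore gives

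$$\mathbb E\,\frac{\mathbf g^*\mathbf X^2\mathbf g}{\mathbf g^*\mathbf X\mathbf g}=\int_0^\infty\sum_i\frac{x_i^2}{1+sx_i}\,\varphi(s)\,ds=\int_0^\infty\frac{f(0)-f(s)}s\,\varphi(s)\,ds=f(0)\,\mathbb Eu(\xi). \tag{5}$$

The rational function $f$ has negative poles, and its zeros lie one between each pair of consecutive poles. Since $f'<0$ at these zeros,

$$\frac1{f(s)}=a_0+a_1s-\sum_k\frac{c_k}{s+b_k},\qquad u(s)=a_1+\sum_k\frac{c_k}{b_k(s+b_k)},$$

with $b_k,c_k>0$. So on $(0,\infty)$, the function $1/f$ is concave, and $u$ is convex and nonincreasing.

The mean $\mathbb E\xi=\int_0^\infty\varphi$ is finite because the dimension is at least two. By Jensen's inequality,

$$\mathbb E\xi=\int_0^\infty\varphi(s)\,ds=\mathbb E\frac1{f(\xi)}\le\frac1{f(\mathbb E\xi)} .$$

The function $sf(s)$ is strictly increasing and equals $1$ at $s=1$, so $\mathbb E\xi\le1$. A second use of Jensen's inequality gives

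$$\mathbb Eu(\xi)\ge u(\mathbb E\xi)\ge u(1)=1-1/f(0).$$

Hence the quantity in Eq. (5) is at least $\operatorname{Tr}\mathbf X-1$. □

**Theorem 3.** *Run the complex version of Algorithm 1 with any $q\ge0$. For all $l\ge0$ and $k\ge1$,*

$$\mathbb E\|\mathbf E_l\|\le\frac n{l+1},\qquad \mathbb E\|\mathbf E_l\|_{(k)}\le\frac{kn}{l+k}. \tag{6}$$

*Proof.* If $l\ge r$, then $\mathbf E_l=\mathbf 0$ almost surely, so assume $l<r$. Starting from $\kappa_0=0$, define on $H_j$

$$\mathbf M_j=(\mathbf B_j-\kappa_j\mathbf I)^{-1},\qquad S_j=\operatorname{Tr}\mathbf M_j,\qquad \kappa_{j+1}=\kappa_j+1/S_j .$$

Thus $\mathbf M_0=\mathbf\Lambda$ and $S_0=n$.

Suppose that $j<l$ and $\mathbf M_j$ is positive definite. Since $\dim H_j\ge2$, Lemma 3 applies to $\mathbf M_j$, with $\mathbf X=(\mathbf B_j-\kappa_{j+1}\mathbf I)^{-1}$. Given $\mathbf g_1,\dots,\mathbf g_j$, the projection $\mathbf g$ of $\mathbf g_{j+1}$ onto $H_j$ is standard Gaussian on $H_j$, and $H_{j+1}=H_j\cap\mathbf g^\perp$. By Proposition 2, $\mathbf M_{j+1}$ is positive definite and

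$$S_{j+1}=\operatorname{Tr}\mathbf X-\frac{\mathbf g^*\mathbf X^2\mathbf g}{\mathbf g^*\mathbf X\mathbf g}.$$

Lemma 3 now gives $\mathbb E[S_{j+1}\mid\mathbf g_1,\dots,\mathbf g_j]\le S_j$. Therefore $\mathbb ES_j\le n$ for all $j\le l$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf M_l$, padded with zeros. The corresponding eigenvalues of $\mathbf B_l^{-1}$ are $\mu_i/(1+\kappa_l\mu_i)$, which is increasing and concave in $\mu_i$. By Lemma 1 and $\sum_i\mu_i=S_l$,

$$\|\mathbf E_l\|_{(k)}\le\sum_{i\le k}\frac{\mu_i}{1+\kappa_l\mu_i}\le\frac k{\sum_{j<l}1/S_j+k/S_l}\le\frac{k\,\big(\sum_{j<l}S_j+kS_l\big)}{(l+k)^2}.$$

The last step compares the harmonic and arithmetic means of $l+k$ numbers. Taking expectations proves Eq. (6). □

**Remark.** Theorem 3 counts complex features. We have not proved Eq. (6) for real sketches, for which Eq. (5) takes a different form. At a fixed $l$, our guarantee for the real version is Eq. (4), which for $k=0$ and fixed $\eta$ reads $(1+O(l^{-1/2}))\,n/(l+1)$.

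### 3.4 Impact on Learning Tasks

Let $\ell_1,\dots,\ell_n$ be convex, $c$-Lipschitz losses and let $\mu>0$. For real features $\mathbf a_i$ with Gram matrix $\mathbf A$, write

$$L(\mathbf A)=\min_{\mathbf w}\ \frac\mu2\|\mathbf w\|^2+\frac1n\sum_{i=1}^n\ell_i(\langle\mathbf w,\mathbf a_i\rangle).$$

The duality argument of [Chen *et al.*, 2015] now yields explicit constants.

**Theorem 4.** *In the real version, let $\tau=\tau(\varepsilon n)$ and $\mathbf G=\mathbf G_\tau$. With expectations over both the frequencies and the sketch,*

$$\mathbb E\tau\le\min\big\{1/\varepsilon,\ 2\operatorname{Tr}\mathbf K(\mathbf K+\varepsilon n\mathbf I)^{-1}\big\},\qquad \mathbb EL(\mathbf G\mathbf G^*)\le L(\mathbf K)+\frac{c^2}{2\mu}\big(\varepsilon+\sqrt{2/d}\big).$$

*Proof.* Take $b=1$ and $b=1/2$ in Theorem 2. The map $\mathbf A\mapsto\operatorname{Tr}\mathbf A(\mathbf A+\varepsilon n\mathbf I)^{-1}$ is concave, so Eq. (1) and Jensen's inequality give the first claim.

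With $\ell_i^\star$ the convex conjugate of $\ell_i$, Fenchel duality gives

$$L(\mathbf A)=\max_{\|\boldsymbol\alpha\|_\infty\le c}\ -\frac1n\sum_i\ell_i^\star(\alpha_i)-\frac{\boldsymbol\alpha^*\mathbf A\boldsymbol\alpha}{2\mu n^2}.$$

Hence $L(\mathbf G\mathbf G^*)-L(\mathbf K)\le c^2\|\mathbf K-\mathbf G\mathbf G^*\|/(2\mu n)$. The second claim follows from $\|\mathbf E_\tau\|<\varepsilon n$ and Eq. (1). □

### 3.5 Computation Analysis

All the bounds hold at $q=0$, where compression takes $O(ndl)$ time for $n\ge d\ge l$. Table 1 compares this with the SVD.

| Method | Time | Features for error below $\varepsilon n$ | Error with $l$ features |
|---|---|---|---|
| Truncated SVD | $O(nd^2)$ | $\lfloor1/\varepsilon\rfloor$ | $n/(l+1)$ |
| TEFM-G, by Gordon's theorem | $O(ndl)$ | $1/\varepsilon+O(\varepsilon^{-1/2})$ | $(1+o(1))\,n/l$ |
| TEFM-G, by Theorems 2 and 3 | $O(ndl)$ | $1/\varepsilon$ (mean, real) | $n/(l+1)$ (mean, complex) |

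Table 1: Worst-case guarantees for the compression step.

The stopping rule that defines $\tau$ need not be evaluated. By Theorem 2, any preset $l$ with $l+1\ge(\varepsilon^{-1/2}+\sqrt{\ln(1/\eta)})^2$ succeeds with probability at least $1-\eta$. For $\varepsilon=\eta=0.01$, this means that 147 features suffice on every dataset.

## 4 Evaluation on Extremal Datasets

In this section, we evaluate the bounds analytically on two datasets for the Gaussian kernel. Each consists of groups of coincident points. We let the distances between groups and the number $d$ tend to infinity, so that $\mathbf K$ and $\mathbf F\mathbf F^*$ tend to a block diagonal matrix with all-ones blocks.

### 4.1 Equal Groups

With $m$ groups of size $n/m$, the limit has $m$ nonzero eigenvalues, all equal to $n/m$.

Take $m=l+k$. By the Eckart–Young–Mirsky theorem, every real or complex matrix of rank at most $l$ has error at least $kn/(l+k)$ in the norm $\|\cdot\|_{(k)}$. So no feature map improves Eq. (6), whatever its running time.

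Next take $m=\lceil1/\varepsilon\rceil-1$ for $0<\varepsilon<1$. Then $n/m>\varepsilon n$, and every feature map needs at least $m$ features. So Eq. (3) is within one feature of the optimum for every $\varepsilon$, and the gap tends to zero as $1/\varepsilon$ decreases to an integer.

### 4.2 One Group and Isolated Points

Fix $x>0$, and take $q=0$ and $\varepsilon=(1+x)^{-2}$. Use one group of $a=\lfloor n/(1+x)\rfloor$ points and $n-a$ isolated points, so that $\mathbf\Lambda=\operatorname{diag}(a,1,\dots,1)$. For large $n$, Lemma 1 shows that $\|\mathbf E_l\|\ge\varepsilon n$ exactly when $H_l$ contains a vector $(1,\mathbf y)$ with

$$(\varepsilon n-1)\|\mathbf y\|^2\le1-\varepsilon n/a .$$

Split the matrix $[\mathbf g_1,\dots,\mathbf g_l]$ into its first row $\mathbf v^*$ and the remaining rows $\mathbf Z$. The least possible value of $\|\mathbf y\|^2$ is $\mathbf v^*(\mathbf Z^*\mathbf Z)^{-1}\mathbf v$. As $n\to\infty$, we have $\mathbf Z^*\mathbf Z/(n-a)\to\mathbf I$, and the condition becomes $\|\mathbf v\|\le x$. The failure probability therefore tends to $\mathbb P\{\chi_l\le x\}$.

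Now choose $x$ so that $\sqrt{l+1}-\varepsilon^{-1/2}=u$, and let $l\to\infty$. The limit is $\mathbb P\{\gamma\ge\sqrt2\,(u+1)\}$ for a standard normal $\gamma$, which is $e^{-(1+o(1))u^2}$ as $u\to\infty$. So the constant in the exponent of Theorem 2 cannot be increased.

## 5 Conclusion

In this paper, we showed that compressing Fourier features by a Gaussian sketch has the same worst case as compressing them by the SVD. This holds for the expected number of real features at a fixed accuracy, up to rounding, and for the expected error at a fixed number of complex features. Neither statement needs oversampling or power iterations. The first rests on an escape theorem that applies to every compact subset of the sphere. Whether $\mathbb E\|\mathbf E_l\|\le n/(l+1)$ also holds for real sketches remains open.

## References

[Aida *et al.*, 1994] S. Aida, T. Masuda, and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. *Journal of Functional Analysis*, 126, 1994.

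[Akhtiamov *et al.*, 2025] D. Akhtiamov, R. Ghane, and B. Hassibi. A precise performance analysis of the randomized singular value decomposition. *arXiv:2510.06490*, 2025.

[Amelunxen *et al.*, 2014] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

[Batson *et al.*, 2012] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 2012.

[Chen *et al.*, 2015] X. Chen, H. Yang, I. King, and M. R. Lyu. Training-efficient feature map for shift-invariant kernels. In *IJCAI*, 2015.

[Epperly and Webber, 2026] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. *arXiv:2605.19096*, 2026.

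[Gordon, 1988] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, pages 84–106, 1988.

[Halko *et al.*, 2011] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53, 2011.

[Hinrichs *et al.*, 2021] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. Random sections of ellipsoids and the power of random information. *Transactions of the AMS*, 374, 2021.

[McCoy and Tropp, 2014] M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51, 2014.

[Oymak and Tropp, 2018] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 2018.

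[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[Srivastava and Vershynin, 2013] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41, 2013.

[Tropp and Webber, 2023] J. A. Tropp and R. J. Webber. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. *arXiv:2306.12418*, 2023.

[Tsirelson, 1985] B. S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. *Theory of Probability and Its Applications*, 30, 1985.

[Witten and Candès, 2015] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. *Algorithmica*, 72, 2015.
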